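# Worst-Case Loss of Polynomial Threshold Curves for Remote Estimation over a Time-Correlated Fading Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sensor reports a scalar autoregressive (AR) process over a positively correlated Gilbert–Elliott (GE) channel, and learns the channel state only from its own transmission attempts. Dutta, Singh and Bhatnagar schedule such a sensor by comparing its channel belief with a curve that is linear in the error magnitude. They tune the curve by an actor-critic algorithm and report a gap of about 5.5% from the optimum. We study how large this gap can be, for the average cost with the Kalman-like estimator, over all sources allowed by their assumptions.

Let $\pi$ be the stationary probability of the good state, $p_{01}$ the recovery probability, $r$ the channel correlation, and $\tau=1/(1-r)$. If $r(1-\pi)^2\le\pi\le1-p_{01}$, the worst-case cost ratio between the best linear curve and an optimal policy is exactly $\pi+(1-\pi)\tau$. The value is the same for polynomial curves of any fixed degree, with or without logistic smoothing, and for error thresholds that ignore the belief. For every fixed $\pi$ the ratio grows linearly in $\tau$. For unsmoothed curves this already happens with Gaussian noise.

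Other shapes avoid the loss. On every positively correlated channel, a two-parameter curve is within a factor 3 of optimal when the AR coefficient satisfies $|a|\le1$, and a three-parameter curve is within a factor 28 for every allowed source.

## I. Introduction

A wireless sensor must balance the accuracy of a remote estimate against the energy it spends on transmissions. When the channel has memory, a failed attempt also warns that the next attempt is likely to fail. A good scheduler therefore uses both the estimation error and its belief that the channel is good. Structural theorems reduce such a scheduler to a threshold curve in these two variables. In practice one then searches over a small parametric family of curves.

Dutta, Singh and Bhatnagar [1] follow this route for an AR source with symmetric unimodal noise and a GE channel. They approximate the threshold curve by a straight line, smooth it by a logistic function, and tune it by an actor-critic (AC) algorithm. We ask how far this design can be improved by better tuning, or by using a polynomial of higher degree. We grant the designer the model, the exact belief, and a globally optimal choice of parameters. Our lower bounds thus apply to every learning algorithm whose output lies in these families.

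Error thresholds are known to be optimal for ideal channels [2], and for Markov channels whose state is observed [3], [4]. When only acknowledgments are available, belief thresholds were obtained in [5] for the age of information and in [6] for Gaussian AR sources. Tuning a linear approximation of a switching curve by simulation is a standard method for partially observed Markov decision processes [7]. It was recently applied to hidden Markov channels in [8]. In [1] and [8] the evidence for the quality of the approximation is numerical, and the convergence theory of AC [9] concerns stationary points within the chosen family. We know of no earlier worst-case bound for the family used in [1].

Our results are for the average cost with the Kalman-like estimator, under Assumptions 1–3 below.

1. We bound the worst-case loss of polynomial curves from both sides for every positively correlated channel. The bounds coincide when $r(1-\pi)^2\le\pi\le1-p_{01}$, which includes the default channel in the simulations of [1]. On these channels a curve of any fixed degree has the same worst case as a rule that ignores the belief (Theorem 4.1).
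2. For unsmoothed curves and fixed $\pi$, we show that a loss of order $\tau$ already occurs with Gaussian noise. A monotone polynomial needs degree of order at least $\tau^{1/4}$ to have bounded loss (Theorem 4.2).
3. We give families with two and three parameters whose loss is bounded independently of the channel. The first requires $|a|\le1$ (Theorem 5.1).

Two of our tools adapt earlier ideas. Guha, Munagala and Shi [10] obtain constant-factor guarantees for restless bandits by resting a channel after a failure and analyzing the policy with a potential taken from a relaxation. Section V uses the same plan for a different cost. Lemma A.1 is a multiplicative version of Pólya's argument of sliding the roots of a polynomial [11].

*Notations:* We write $y^+=\max\{y,0\}$, and $\mathbf 1(\cdot)$ for an indicator. The logarithmic measure of $E\subset(0,\infty)$ is $\ell(E)=\int_E dz/z$.

## II. Problem Formulation

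The source is $x(t+1)=ax(t)+w(t)$, with i.i.d. noise. The channel state $c(t)\in\{0,1\}$ is a Markov chain, independent of the noise, with
$$p_{i1}=\mathbb P(c(t+1)=1\mid c(t)=i)\in(0,1).$$
The sensor chooses $u(t)\in\{0,1\}$ and pays $\lambda>0$ per attempt. The packet is delivered if $u(t)c(t)=1$, and the sensor learns $c(t)$ only if $u(t)=1$. We use the assumptions of [1].

**Assumption 1.** The noise has an even density $\varphi$, non-increasing on $[0,\infty)$, with variance $\sigma^2<\infty$.

**Assumption 2.** $a^2(1-p_{01})<1$.

**Assumption 3.** $p_{11}>p_{01}$.

We omit the case $p_{11}=p_{01}$, in which the belief is constant. Put
$$p=p_{01},\quad q_0=1-p_{01},\quad q_1=1-p_{11},\quad r=p_{11}-p_{01},\quad \tau=\frac1{1-r},\quad \pi=\tau p .$$
Then $q_1=(1-\pi)/\tau$ and $p_{11}-\pi=r(1-\pi)$.

### A. Decision makers

The estimator is Kalman-like: $\hat x(t)=x(t)$ after a delivery, and $\hat x(t)=a\hat x(t-1)$ otherwise. The error before transmission satisfies $e(0)=0$ and
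$$e(t+1)=a\,(1-u(t)c(t))\,e(t)+w(t).$$
The belief $b(t)$ is the sensor's conditional probability that $c(t)=1$, and $b(0)$ is arbitrary. The next belief is $p_{11}$ after a delivery, $p$ after a failure, and $\mathcal T(b)=\pi+r(b-\pi)$ after waiting.

A general policy may be randomized and may use the sensor's whole history. A stationary policy attempts with probability $f(e,b)$. For $k\ge1$, let $\mathcal P_k$ be the class of policies
$$f(e,b)=\Psi\big(\kappa b+R(|e|)\big),\tag{1}$$
where $\kappa\in\mathbb R$, $R$ is a real polynomial of degree at most $k$, and $\Psi(y)$ is either $\mathbf 1(y\ge0)$ or $1/(1+\exp(-y))$. This class contains:

- the error thresholds $\mathcal E$, given by $f=\mathbf 1(|e|\ge\theta)$;
- the hard curves $\mathcal H_k$, given by $f=\mathbf 1(b\ge P(|e|))$ with $\deg P\le k$;
- the AC family $\mathcal L$ of [1], given by $f=\Psi(\theta_3(b-\theta_1-\theta_2|e|))$ with logistic $\Psi$.

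The formula printed in [1] repeats $\theta_2$ as the gain. We read the gain as its third parameter $\theta_3$. Our lower bound covers either reading.

### B. Optimization problem

As in the AC algorithm of [1], the cost of a policy is
$$J(f)=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E_f\big[(1-u(t)c(t))e(t)^2+\lambda u(t)\big].$$
Let $J^\star$ be its infimum over all policies. For a fixed channel, the *loss* of a class $\mathcal C$ is
$$\Gamma(\mathcal C)=\sup\ \frac{\inf_{f\in\mathcal C}J(f)}{J^\star},\tag{2}$$
where the supremum is over $\lambda>0$ and all $(a,\varphi)$ satisfying Assumptions 1 and 2.

We do not use the assertion of [1] that this estimator is jointly optimal. Optimizing the estimator could only decrease the denominator in (2), so our lower bounds also hold against the joint optimum.

## III. Preliminary Results

Let $Qh(e)=\mathbb E\,h(ae+w)$, and define
$$B=\sum_{j\ge0}q_0^jQ^j(e^2),\qquad L=1+\frac{a^2q_1}{1-a^2q_0},\qquad D_0=\frac{(1-\pi)\sigma^2}{1-a^2q_0}.$$
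Thus $B(e)$ is the expected distortion accumulated from a bad slot with error $e$ until the channel recovers. Summing the series gives $B=(e^2+q_0\sigma^2/p)/(1-a^2q_0)$. Hence
$$e^2+q_1QB=Le^2+D_0/\pi,\qquad \tau\sigma^2(L-1)=a^2D_0.\tag{3}$$

### A. An auxiliary problem

Suppose that failed attempts are free and each delivery costs $\mu$. A decision then matters only in good slots, and the solution is an error threshold, as in [2]–[4]. We need the following form of this fact.

**Lemma 3.1.** For each $\mu\ge0$ there are $\rho>0$ and functions $g$, $U_0$ and $h=\min\{g,\mu\}$ such that
$$U_0=e^2-\rho+p\,Qh+q_0QU_0,\qquad g=e^2-\rho+p_{11}Qh+q_1QU_0.\tag{4}$$
The function $g$ is even, continuous, strictly increasing in $|e|$ and unbounded, with $g(0)=0$. The difference $U_0-B$ is bounded. Moreover,
$$g\le Le^2+\mu,\qquad 0\le h\le U_0,\qquad Qh\le h+\rho,\qquad \rho/p\le B+\mu-h.\tag{5}$$
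For $\mu=0$ we have $h=0$, $g=Le^2$ and $\rho=D_0$.

*Proof.* Consider the Markov operator $\bar Q=p_{11}Q+q_1p\sum_{j\ge0}q_0^jQ^{j+2}$ and the map
$$h\mapsto\min\{\mu,\ Le^2+\bar Qh-\bar Qh(0)\}.$$
Let it act on the continuous even functions with values in $[0,\mu]$ that are non-decreasing in $|e|$ and equal to $\mu$ when $Le^2\ge\mu$. This set is closed and convex in the supremum norm. The map preserves it, because a convolution of symmetric unimodal densities is symmetric unimodal [12, Lemma 11].

The map is continuous. Its image is equicontinuous, since
$$|\bar Qh(e)-\bar Qh(e')|\le\mu\|\varphi(\cdot-ae)-\varphi(\cdot-ae')\|_1 .$$
Schauder's theorem gives a fixed point $h$. Put
$$g=Le^2+\bar Qh-\bar Qh(0),\qquad \rho=D_0+\pi\bar Qh(0),\qquad U_0=B-\frac\rho p+p\sum_{j\ge0}q_0^jQ^{j+1}h .$$
Then (4) follows from (3) and $1+q_1/p=1/\pi$. The properties of $g$, including $g\le Le^2+\mu$, are immediate.

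By (4), $U_0-h\ge U_0-g=rQ(U_0-h)$. Since $U_0-h$ is bounded below and $r<1$, its infimum is non-negative. Now (4) gives $g\ge Qh-\rho$. Also $\mu\ge Qh$, so $h\ge Qh-\rho$. Finally, $h\le U_0\le B-\rho/p+\mu$. ∎

Let $\theta(\mu)\ge0$ be the solution of $g(\theta)=\mu$. For a policy and a horizon $n$, write $\langle Z\rangle=n^{-1}\sum_{t<n}\mathbb EZ(t)$. The rates of distortion, attempts and deliveries are
$$D=\langle(1-ub)e^2\rangle,\qquad N=\langle u\rangle,\qquad S=\langle ub\rangle .$$
We write $X\preceq Y$ for $X\le Y+O(1/n)$.

**Lemma 3.2.** Put $U_1=h$. Every policy satisfies
$$D+\mu S=\rho+\big\langle b\,[u\mu+(1-u)g-h]\big\rangle+\frac{\mathbb EU_{c(0)}(0)-\mathbb EU_{c(n)}(e(n))}{n}.\tag{6}$$

*Proof.* Condition on $(e,c,u)$, and denote the next state by $(e',c')$. By (4) and $g(0)=0$,
$$(1-uc)e^2+\mu uc+\mathbb EU_{c'}(e')-U_c(e)=\rho+c\,[u\mu+(1-u)g(e)-h(e)].$$
Take expectations and sum over $t<n$. ∎

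Since $U_0,U_1\ge0$, the last term of (6) is bounded above by $O(1/n)$.

### B. A lower bound on the optimal cost

Define
$$K=\pi+(1-\pi)\tau,\qquad K'=1+\frac{\pi\tau}{1-\pi}.$$
Note that $K/\pi=1+(1-\pi)/p$. This is the mean number of attempts needed by a sensor that starts at belief $\pi$ and retries in every slot. A sensor that can afford long pauses needs only about $1/\pi$. Note also that $K'/\pi=1/\pi+1/q_1$.

**Lemma 3.3.** Let $v=u(1-b)\mathbf 1(b>\pi)$. Every policy satisfies
$$N\preceq \frac K\pi S,\qquad \langle(b-\pi)^+\rangle\preceq r\tau\langle v\rangle\preceq\tau S.\tag{7}$$

*Proof.* Call an attempt a *retry* if the preceding attempt failed, and *fresh* otherwise. Let $N_2$ and $N_1$ be their respective rates. Clearly $N_1\preceq S$. Every fresh attempt except possibly the first has $b\ge\pi$, and every retry has $b\ge p$. Each successful retry is preceded by its own failed fresh attempt. Hence $pN_2\preceq(1-\pi)N_1$, which gives the first claim.

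Next, cut time into stretches that end at attempts. In a stretch that follows a failure we have $b<\pi$. In the $i$-th slot of a stretch that follows a delivery we have $b-\pi=(1-\pi)r^i$. The sum of $b-\pi$ over such a stretch is therefore $r\tau$ times the value of $1-b$ in its last slot. The first and last stretches contribute at most $\tau$ each. Finally, $v$ vanishes except at fresh attempts, so $\langle v\rangle\preceq S$. ∎

An optimal policy can succeed with probability greater than $\pi$ by transmitting soon after a delivery. The next result shows that this advantage is bounded by a fraction of its distortion.

**Proposition 3.4.** For each $\mu>0$, the constant $\rho$ of Lemma 3.1 satisfies
$$\rho\le\max\{1+r\pi,\ \pi\mu/\lambda\}\,J^\star\qquad\text{and}\qquad\rho\le\max\{1,\ \mu/\lambda\}\,J^\star .$$

*Proof.* Take a policy with finite cost. Then $\mathbb Ee(n)^2$ is bounded along some sequence of horizons, and we work along that sequence. The last term of (6) is then $O(1/n)$ in absolute value. Thus $\rho\preceq D+\mu S\le D+\mu N$, which proves the second bound.

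For the first bound, put $\Phi=(b-\pi)^+h(e)$. Since $g\ge h\ge0$, (6) gives
$$\rho\preceq D+\langle ubh\rangle\le D+\pi\langle uh\rangle+\langle u\Phi\rangle.\tag{8}$$
Use $Qh\le h+\rho$ and $h(0)=0$, and consider waiting, delivery and failure separately. In each case,
$$\mathbb E\Phi(t+1)\le\mathbb E[(1-u(t))\Phi(t)]+\rho\,\mathbb E(b(t+1)-\pi)^+ .$$
Sum this over $t$. By (7), the last inequality of (5), and $\tau=\pi/p$,
$$\langle u\Phi\rangle\preceq r\tau\rho\langle v\rangle\le r\pi\langle vB\rangle+\pi\langle u(\mu-h)\rangle.\tag{9}$$

The term $\langle vB\rangle$ counts, for each failed attempt with $b>\pi$, the distortion from that attempt to the end of its outage. Any two such attempts are separated by a delivery, so they lie in different outages. At most one of these outages extends beyond the horizon, and the excess has mean at most $\mathbb EB(e(n))$. Hence $\langle vB\rangle\preceq D$.

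Substituting (9) into (8) gives $\rho\preceq(1+r\pi)D+\pi\mu N$. This proves the first bound. ∎

## IV. Loss of Polynomial Threshold Curves

The following is our main result.

**Theorem 4.1.** Fix a channel satisfying Assumption 3 and a degree $k\ge1$. Let $\mathcal C$ be any of $\mathcal E$, $\mathcal L$, $\mathcal H_k$, $\mathcal P_k$.

1. $\Gamma(\mathcal C)\ge\min\{K,K'\}$. This holds even if (2) is restricted to $a=1$ and bounded noise.
2. $\Gamma(\mathcal C)\le\max\{K,\,1+r\pi\}\le\tau$, and $\Gamma(\mathcal C)\le K/\pi$.
3. If
$$r(1-\pi)^2\le\pi\le1-p_{01},\tag{10}$$
then $\Gamma(\mathcal C)=\pi+(1-\pi)\tau$.

The first inequality in (10) holds whenever $\pi\ge0.382$. The second says that the mean outage length $1/p_{01}$ is at least $1/(1-\pi)$. Parts 1) and 2) show that the loss has order $\tau$ for every fixed $\pi$.

*Proof.* 1) The proof is in Appendix II. The source there makes rare jumps whose sizes are spread over many scales. Each jump must be reported, but there is time to pause between attempts. A good curve is therefore high near $e=0$ and slightly below $\pi$ on all of those scales. A polynomial of bounded degree cannot have this shape.

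2) Take $\mu=K\lambda/\pi$ and $\theta=\theta(\mu)$. By (7), $\lambda N\preceq\mu S$. So (6) gives, for every stationary policy $f$,
$$J(f)\le\rho+\sup_{e,b}\big[f(e,b)(\mu-g(e))^++(1-f(e,b))(g(e)-\mu)^+\big].$$
The supremum is zero for $f=\mathbf 1(|e|\ge\theta)$.

For the hard lines $\mathbf 1(b\ge j(\theta-|e|))$ it tends to zero as $j\to\infty$, by continuity of $g$. For the logistic policies $\Psi(b+j(|e|-\theta))$, the bracket is at most
$$|g(e)-\mu|\exp\big(1-j\,\big||e|-\theta\big|\big).$$
This tends to zero uniformly, because $g$ is continuous and grows quadratically.

Thus $\inf_{\mathcal C}J\le\rho$ for each class, and Proposition 3.4 gives both bounds. The inequalities $K\le\tau$ and $1+r\pi\le\tau$ are immediate.

3) We have $K-1=(1-\pi)r\tau$. Hence the two inequalities in (10) are equivalent to $K\le K'$ and $1+r\pi\le K$, respectively. ∎

The noise in part 1) is designed for the purpose. An unstable Gaussian source also moves its error through many scales, and this gives a second lower bound.

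**Theorem 4.2.** Fix a channel satisfying Assumption 3, and restrict (2) to Gaussian noise. Then the loss of $\mathcal H_k$ is at least
$$\min\Big\{K',\ \ \tau\,(1-\pi)^{2j}\Big(1+\frac{k}{\sqrt{1-\pi}}\Big)^{-4}\Big\}\tag{11}$$
with $j=k$. For the subclass in which $P$ is monotone on $[0,\infty)$, the bound holds with $j=1$.

The proof is in Appendix III. For fixed $\pi$ and $k$, the bound (11) has order $\tau$. For fixed $\pi$ and monotone curves it has order $\tau/k^4$.

## V. Threshold Curves with Bounded Loss

Consider the policies
$$u(t)=\mathbf 1\Big(|e(t)|\ge\theta\ \text{ and }\ b(t)\ge\gamma\min\Big\{1,\frac{z}{|e(t)|}\Big\}\Big),\tag{12}$$
with $\theta>0$, $\gamma\ge0$ and $z\in(0,\infty]$. The threshold curve has a dead zone, a plateau and a hyperbolic tail. This family has three parameters, as $\mathcal L$ does.

**Theorem 5.1.** Let Assumptions 1–3 hold, and let $\lambda>0$.

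1. Some policy (12) with $z=\infty$ has $J\le(1+r\pi+\pi L)J^\star$. If $|a|\le1$, this factor is at most $2+r\pi<3$.
2. For every $a$ allowed by Assumption 2, some policy (12) has $J\le28J^\star$.

*Proof.* 1) Put $\chi=1+r\pi$, and choose
$$\mu=\chi\lambda/\pi,\qquad\theta=\theta(\mu),\qquad\gamma=\pi/(\chi+\pi L).$$
The bracket in (6) vanishes unless the sensor waits with $|e|\ge\theta$. In that case $b<\gamma$, and the bracket is $g-\mu\le Le^2$. Hence $(1-\gamma L)D+\mu S\preceq\rho$.

Every attempt has $b\ge\gamma$, so $S\ge\gamma N$. Also $1-\gamma L=\mu\gamma/\lambda=\chi/(\chi+\pi L)$. Proposition 3.4 now gives
$$J\le\frac{\chi+\pi L}{\chi}\,\rho\le(\chi+\pi L)J^\star .$$
If $|a|\le1$, then $L\le1+q_1/p=1/\pi$.

2) The proof is in Appendix IV. ∎

## VI. Numerical Results

The table evaluates the formulas above and involves no simulation. Each channel satisfies (10). The first is the default channel of [1].

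| $p_{01}$ | $p_{11}$ | $\pi$ | $\tau$ | Exact loss of $\mathcal L$ and $\mathcal P_k$ | Bound $2+r\pi$ for (12), when $a^2\le1$ |
|---|---|---|---|---|---|
| 0.4 | 0.7 | 4/7 | 10/7 | $58/49\approx1.18$ | $\approx2.17$ |
| 0.1 | 0.9 | 0.5 | 5 | 3 | 2.40 |
| 0.01 | 0.99 | 0.5 | 50 | 25.5 | 2.49 |
| 0.01 | 0.9975 | 0.8 | 80 | 16.8 | 2.79 |

On the first channel, a well-chosen line is within 18.4% of optimal for every allowed source. This is consistent with the small gaps reported in [1], but the same guarantee is available without using the belief. On the slower channels, some sources force a large loss on every line and on every polynomial of a given degree.

## VII. Conclusion

For the average cost with the Kalman-like estimator, polynomial threshold curves of fixed degree lose exactly the factor $\pi+(1-\pi)\tau$ in the worst case on channels satisfying (10). Better tuning cannot remove this loss. A curve with a plateau and a hyperbolic tail has bounded loss under Assumptions 1–3, with the same number of parameters as the AC family.

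We have not determined the exact loss outside (10), where only the two-sided bounds of Theorem 4.1 apply. We do not claim that the constants 3 and 28, or the dependence on $k$ in (11), are best possible. The discounted cost is not treated.

## Appendix I. Preliminary Results for Section IV

**Lemma A.1.** Let $R$ be a real polynomial of degree at most $k$, let $z_0\ge0$, and let $0<y_1<y_2$. Then
$$\ell\big(\{z>z_0:\ y_1\le R(z)-R(z_0)\le y_2\}\big)\le2\log\big(1+k\sqrt{y_2/y_1}\big).$$

*Proof.* Since $1/z\le1/(z-z_0)$, we may take $z_0=0$ and $R(0)=0$. We may also assume that $R$ is not constant. Put
$$F=1-\frac{2R}{y_1+y_2},\qquad\delta=\frac{y_2-y_1}{y_2+y_1}.$$
The set in question is $E=\{z>0:|F(z)|\le\delta\}$. Write $F(z)=\prod_i(1-z/\zeta_i)$. Replacing each $\zeta_i$ by $|\zeta_i|$ can only enlarge $E$, so assume that all roots are positive. Then $|F|$ has no positive local minimum. Thus $E$ is a finite union of compact intervals, each containing a root.

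Suppose there are at least two intervals. Let $[s,t]$ be the last, and let $s'$ be the right endpoint of the one before it. Multiply the roots in $[s,t]$ by $\omega=s'/s$, and call the new polynomial $\tilde F$. Comparing factors gives
$$|\tilde F(z)|\le|F(z)|\quad(0<z\le s'),\qquad|\tilde F(\omega z)|\le|F(z)|\quad(s\le z\le t).$$
The new set contains the earlier intervals and $[\omega s,\omega t]$, and these contain all roots of $\tilde F$. It therefore has fewer components and no smaller logarithmic measure. Repeating this, we may assume that $E=[s,t]$.

By Chebyshev's extremal property [13], a polynomial of degree at most $k$ that is bounded by $\delta$ on $[s,t]$ has modulus at most $\delta\,T_k\big(\frac{t+s}{t-s}\big)$ at $0$. Here $T_k(\cosh y)=\cosh ky$. Since $F(0)=1$, this gives
$$k\operatorname{artanh}\sqrt{s/t}\ \ge\ \operatorname{artanh}\sqrt{y_1/y_2}\ \ge\ \sqrt{y_1/y_2}.$$
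Using $\coth y\le1+1/y$, we obtain $\sqrt{t/s}\le1+k\sqrt{y_2/y_1}$. ∎

## Appendix II. Proof of Theorem 4.1-1)

It suffices to treat $\mathcal P_k$. Take $a=1$ and $\lambda=1$. All limits are as $\nu\downarrow0$, with the channel and $k$ fixed.

With probability $1-\nu$, let the noise be uniform on $[-\nu^3,\nu^3]$. With probability $\nu$, let it be a *jump*, with density proportional to $1/\max\{|w|,\nu^{1/3}\}$ on $|w|\le\nu^{1/6}$. Assumptions 1 and 2 hold. With $\ell_\nu=\frac16\log(1/\nu)$, the magnitude $Z$ of a jump satisfies
$$\mathbb P(Z<\nu^{1/3})\to0,\qquad\mathbb P(Z\in E)\le\ell(E)/\ell_\nu.\tag{13}$$

**Step I: $J^\star\le(1+o(1))\nu/\pi$.** Fix $m$. After each delivery, wait until an increment of magnitude greater than $\nu^3$ occurs, or until $\lceil\nu^{-3/2}\rceil$ slots have passed. Then attempt every $m$ slots until delivery.

A cycle has mean length at least $(1-o(1))/\nu$. Each attempt succeeds with probability at least $\pi(1-r^m)$. The distortion during the wait is $O(\nu^{3/2})$. The remaining time has a geometric tail and all increments are at most $\nu^{1/6}$, so the mean distortion in that time is $O(\nu^{1/3})$. Apply the renewal-reward theorem, and let $m\to\infty$ after $\nu\to0$.

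It remains to show that every sequence $f_\nu\in\mathcal P_k$ with $J(f_\nu)=O(\nu)$ satisfies
$$\liminf J(f_\nu)/\nu\ge\min\{K,K'\}/\pi.\tag{14}$$
We may pass to subsequences in doing so.

**Step II: Most slots are calm.** Put $z_*=\nu^{2/5}$. Call slot $t$ *calm* if $|e(t)|\le z_*$ and there is no attempt in slots $t-\lceil\nu^{-1/2}\rceil,\dots,t$. Since $J(f_\nu)=O(\nu)$, the long-run expected fraction of slots that are not calm is
$$O(\nu^{1/2})+O(\nu/z_*^2)=o(1).$$
After a calm slot, the belief is $\pi+o(1)$ up to and including the next attempt.

Change $R$ by a constant so that $f_\nu=\Psi(\kappa(b-\pi)+R(|e|))$, and put
$$G=\max\Big\{|\kappa|,\ \max_{[0,2z_*]}|R|\Big\}.$$
We have $G>0$, since otherwise $f_\nu\ge1/2$. Call $(\kappa(b-\pi)+R(|e|))/G$ the *score*.

If $\Psi$ is logistic, a calm slot with no jump is followed by an attempt with probability at least $\Psi(-2G)$. Hence $G\to\infty$ in that case. For either choice of $\Psi$, a score bounded below by a positive constant therefore gives an attempt with probability $1-o(1)$.

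**Step III: Classification of jumps.** Put $\varepsilon=\ell_\nu^{-2}$. Call $z>2z_*$

- *high* if $R(z)-R(0)>G/\varepsilon$;
- *low* if $R(z)-R(0)<-G/\varepsilon$;
- *flat* if $|R(z)-R(0)|<\varepsilon G$.

By Lemma A.1 applied to $\pm R$, the remaining points have logarithmic measure at most $4\log(1+k/\varepsilon)=o(\ell_\nu)$. The three sets have $O(k)$ endpoints, and $z_*=o(\nu^{1/3})$. By (13), with probability $1-o(1)$ we have $Z\ge\nu^{1/3}$ and the whole interval $[Z-2z_*,Z+2z_*]$ has a single type. We retain only such jumps.

Suppose that $|R(z_0)-R(0)|\ge2\varepsilon G$ for some $z_0\in[0,2z_*]$. Then $\varepsilon G\le|R(z)-R(z_0)|\le3G$ at every flat $z$. By Lemma A.1 and (13), flat jumps have probability $o(1)$, and we discard them too. So when treating flat jumps we may assume that
$$R=R(0)+o(G)\quad\text{on }[0,2z_*].\tag{15}$$

**Step IV: The cost of a jump.** Put $W=\lceil\nu^{-5/6}\rceil$. Say that slot $t$ *opens the window* $t+1,\dots,t+2W$ if $t$ is calm, $w(t)$ is a retained jump, and none of the next $2W$ increments is a jump.

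Windows are disjoint. The conditions on the noise are independent of the past and of the channel. Since $\nu W\to0$, windows open at rate $(1-o(1))\nu$.

Before the first delivery in a window, $|e|$ is within $2z_*$ of $Z$. After it, $|e|\le2z_*$. If there is no delivery in the first $W$ slots, the distortion is at least
$$W\nu^{2/3}/4\to\infty.\tag{16}$$
We show that the conditional mean cost of a window is at least $\min\{K,K'\}/\pi-o(1)$, uniformly in the past and in the retained jump. This will prove (14).

*High jumps.* Until delivery, the score is at least $1/\varepsilon-2$. The sensor attempts in each such slot with probability $1-o(1)$. The mean number of attempts is at least $1+(1-\pi)/p-o(1)=K/\pi-o(1)$.

*Low jumps.* Until delivery, the score is at most $2-1/\varepsilon$, so $f_\nu\le\nu$ for small $\nu$. With probability $1-o(1)$ there is no attempt in the first $W$ slots, and (16) applies.

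*Flat jumps.* Pass to a subsequence on which $R(0)/G\to\xi$ and $\kappa/G\to\kappa_0$. By (15), $\max\{|\xi|,|\kappa_0|\}=1$. Both at flat errors and for $|e|\le2z_*$, the score equals
$$\xi+\kappa_0(b-\pi)+o(1).$$
There are four cases.

(a) $\xi>0$. Almost every calm slot is followed by an attempt. This contradicts $J(f_\nu)=O(\nu)$.

(b) $\xi<0$. If $\Psi$ is the step function, no attempt is made in the window. If $\Psi$ is logistic, the attempt rate after calm slots is at least $\frac13\exp(G(\xi-o(1)))$. This rate is $O(\nu)$, so
$$G|\xi|\ge(1-o(1))\log(1/\nu).$$
Until the first attempt in the window we therefore have $f_\nu\le\nu^{1-o(1)}=o(1/W)$. For either $\Psi$, (16) applies with probability $1-o(1)$.

(c) $\xi=0$ and $\kappa_0=-1$. If there is no attempt in the first $W$ slots, (16) applies. Otherwise the first attempt has belief $\pi+o(1)$. After a failure the score tends to $\pi-p>0$, so the sensor retries at once with probability $1-o(1)$. The mean number of attempts is again at least $K/\pi-o(1)$.

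(d) $\xi=0$ and $\kappa_0=1$. Let $d$ be the probability of a delivery in the first $W$ slots. Up to the first delivery, each attempt succeeds with probability at most $\pi+o(1)$. The mean number of these attempts is thus at least $d/\pi-o(1)$.

After a delivery the score tends to $p_{11}-\pi>0$. The sensor then keeps transmitting until it fails, which adds at least $d/q_1-o(1)$ attempts on average. With probability $1-d$, (16) applies. The mean cost is therefore at least $1/\pi+1/q_1-o(1)=K'/\pi-o(1)$.

This proves (14). Together with Step I, it completes the proof. ∎

## Appendix III. Proof of Theorem 4.2

Fix $a>1$ with $a^2q_0<1$, take $\lambda=1$, and let $\sigma\downarrow0$. Put $m=\log(1/\sigma)/\log a$. Let $\tilde e(t)$ be the error $t$ slots after a delivery if no further delivery occurs. The process $\tilde e(t)/(\sigma a^t)$ has a law that does not depend on $\sigma$, and it converges almost surely to a non-degenerate Gaussian variable.

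**Step I: $\limsup mJ^\star\le1/\pi$.** After each delivery, wait $\lfloor m-\sqrt m\rfloor$ slots. Then make up to $i$ attempts spaced $i$ slots apart, and afterwards attempt in every slot. For fixed $i$, Assumption 2 shows that the mean distortion per cycle is $O(a^{-2\sqrt m})$. The mean number of attempts is at most $1/\pi_i+(1-\pi_i)^i/p$, where $\pi_i=\pi(1-r^i)$. This tends to $1/\pi$ as $i\to\infty$.

**Step II: Reduction to one cycle.** Consider hard curves $P=P_\sigma$ with cost $J=O(1/m)$. Deliveries recur almost surely, since otherwise the error diverges with positive probability and $J=\infty$. They are renewal times. Let $C$, $A$ and $V$ be the length, the number of attempts and the distortion of a cycle. Then
$$C\le1+\sqrt m+m\,\mathbf 1(C>\sqrt m)+\#\{t>m:|\tilde e(t)|\le1\}+V.$$
The count has mean $O(1)$, because $\tilde e(t)$ has standard deviation at least $a^{t-1-m}$.

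If $\mathbb EC=\infty$, this inequality and the strong law give $J\ge1$. So $\mathbb EC<\infty$, and $J\ge(\mathbb EA+\mathbb EV)/\mathbb EC$. In particular $\mathbb EV=o(\mathbb EC)$. With $\psi=\mathbb P(C>\sqrt m)$, it follows that $\mathbb EC\le(\psi+o(1))m$, and
$$mJ\ge\frac{\mathbb EA}{\psi+o(1)}.\tag{17}$$
Since $A\ge1$, the probability $\psi$ is bounded away from zero.

**Step III: Curves that are low near the origin.** Suppose that $P\le p_{11}$ on $[0,\sigma m]$. With probability $1-o(1)$ the sensor attempts in the first slot of a cycle, so $\psi\le q_1+o(1)$. Retries succeed with probability at most $\pi$, so $\mathbb EA\ge1+q_1/\pi-o(1)$. By (17), $mJ\ge K'/\pi-o(1)$.

**Step IV: All other curves.** Suppose that $P(z_0)>p_{11}$ for some $z_0\in[0,\sigma m]$. Fix $\pi'\in(\pi,p_{11})$ and $a'\in(1,a)$. With probability $1-o(1)$,
$$|\tilde e(t)|>\sigma m\quad\text{and}\quad|\tilde e(t+1)|\ge a'|\tilde e(t)|\qquad\text{for all }t>\sqrt m .$$
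Fix such a noise path, condition on $C>\sqrt m$, and consider only slots $t>\sqrt m$. For small $\sigma$ their beliefs lie in $[p,\pi']$. Define
$$E_1=\{z>z_0:P(z)\le\pi'\},\qquad E_2=\{z>z_0:p\le P(z)\le\pi'\}.$$
Attempts occur only when $|e|\in E_1$. If the sensor waits with $|e|\in E_1$, then $|e|\in E_2$. Each of these sets consists of at most $j$ intervals, with $j$ as in the theorem. Lemma A.1 applied to $-P$ gives
$$\ell(E_2)\le\ell_0:=2\log\Big(1+k\sqrt{r/(p_{11}-\pi')}\Big).$$
Thus the path visits $E_2$ at most $n_2=j+\ell_0/\log a'$ times.

The first attempt in each interval of $E_1$ fails with probability at least $1-\pi'$. Any other attempt, made $d$ slots after the previous failure, fails with probability at least $q_0^d$. The $d-1$ skipped slots are visits to $E_2$. Hence the first $i$ attempts all fail with probability at least $(1-\pi')^jq_0^{\,n_2+i}$.

Since $C<\infty$ almost surely, attempts continue until one succeeds. Summing over $i\ge0$ gives
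$$\mathbb EA\ge(\psi-o(1))\,(1-\pi')^jq_0^{\,n_2}/p .$$
Use (17) and $q_0\ge1-\pi$, and then let $\pi'\downarrow\pi$ and $a'\uparrow a$. With $\eta=\log(1/q_0)/\log a$, we obtain
$$\liminf mJ\ge\frac{(1-\pi)^{2j}}{p}\Big(1+\frac k{\sqrt{1-\pi}}\Big)^{-2\eta}.$$
Combine this with Steps I and III, and recall that $\pi/p=\tau$. Finally let $a^2\uparrow1/q_0$, so that $\eta\downarrow2$. This gives (11). ∎

## Appendix IV. Proof of Theorem 5.1-2)

If $\tau\le10$, take $\gamma=0$ and the error threshold from the proof of Theorem 4.1-2). If $|a|\le1$ or $L\le3$, use Theorem 5.1-1). We may therefore assume that $p\le1/10$, $1<a^2\le10/9$ and $L>3$. In (12) choose
$$\gamma=\frac\pi7,\qquad z^2=\frac{14\lambda}{\pi\tau L},\qquad\theta=\theta(\mu),\quad\text{where }\mu=\frac{28\lambda}{9\pi}.$$
Put $M=\langle be^2\,\mathbf 1(|e|<\theta)\rangle$.

**Step I: Consequences of Section III.** Equation (6) with price zero gives
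$$D\preceq D_0+L\langle(1-u)be^2\rangle.\tag{18}$$
Now subtract (6) with price zero from (6) with price $\mu$. The potentials differ by a bounded function. The remaining bracket is $u\mu+(1-u)(g-Le^2)-h$. It equals $-Le^2$ for $|e|<\theta$, and is non-positive otherwise by (5). Hence
$$D_0+LM+\mu S\preceq\rho.\tag{19}$$
Also $\langle b\rangle=\pi+O(1/n)$, so (7) gives $\langle(\pi-b)^+\rangle\preceq\tau S$. Therefore
$$\langle\mathbf 1(b<\gamma)\rangle\preceq\frac{7S}{6p}.\tag{20}$$

**Step II: A drift bound.** Let $H(e)=\min\{e^2,z|e|\}$ and $\phi(b)=1-\frac78b$. As a function of $e^2$, $H$ is concave and 1-Lipschitz. Hence $QH(e)\le H(ae)+\sigma^2$. The conditional mean increment of $\phi(b)H(e)$ is thus at most $\sigma^2+\Delta$, where
$$\Delta=\begin{cases}\phi(\mathcal T(b))H(ae)-\phi(b)H(e),&u=0,\\(1-b)\phi(p)H(ae)-\phi(b)H(e),&u=1.\end{cases}$$
We have $H(ae)\le a^2H(e)$, and $H(ae)=|a|H(e)$ when $|e|>z$. We also use
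$$\phi(\mathcal T(b))=\phi(b)+\tfrac78(b/\tau-p),\qquad a^2-1\le a^2p,\qquad|a|\,(1-\tfrac34p)\le1-\tfrac15p .$$
The last two follow from $a^2q_0<1$ and $p\le1/10$. In every waiting slot these give
$$\Delta\le a^2\Big(\frac p8+\frac{7b}{8\tau}\Big)H.$$
There are five cases.

1. $u=0$ and $b\ge\gamma$. Then $|e|<\theta$ and $p\le7b/\tau$, so $\Delta\le2be^2/\tau$.
2. $u=0$, $b<\gamma$ and $|e|\le z$. Then $\Delta\le a^2pz^2/4$.
3. $u=0$, $b<\gamma$ and $|e|>z$. Then $\phi(\mathcal T(b))\le\phi(b)-\frac34p$, so $\Delta\le-pH/5$.
4. $u=1$ and $|e|\le z$. Since $b\ge p$, we have $\Delta\le\frac18\big[(1-b)p/q_0-b\big]H\le0$.
5. $u=1$ and $|e|>z$. Since $|a|\phi(p)\le1$, we have $\Delta\le-bH/8$.

Put $Y_1=\langle H\,\mathbf 1(\text{case 3})\rangle$ and $Y_2=\langle bH\,\mathbf 1(\text{case 5})\rangle$. The potential $\phi H$ is non-negative and starts at zero. Summing its increments and using (20) gives
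$$\frac p5Y_1+\frac18Y_2\preceq\sigma^2+\frac{2M}\tau+\frac{z^2S}3.\tag{21}$$

**Step III: The total cost.** If the sensor waits with $|e|\ge\theta$, then $b<\gamma$ and $be^2\le\gamma H$. By (18) and (20),
$$D\preceq D_0+LM+\frac{\tau Lz^2}6S+\frac57\,\tau L\cdot\frac p5Y_1 .$$
At an attempt we have $1\le(b/\gamma)\max\{1,H/z^2\}$. Hence
$$\lambda N\le\frac{7\lambda}\pi S+4\tau L\cdot\frac18Y_2 .$$
Add these two bounds, and use (21) and $\tau Lz^2=14\lambda/\pi$. This gives
$$D+\lambda N\preceq D_0+4\tau L\sigma^2+9LM+\frac{28\lambda}\pi S .$$
By (3), $\tau L\sigma^2=a^2D_0L/(L-1)\le2D_0$. The right side is therefore at most $9(D_0+LM+\mu S)$. By (19) and Proposition 3.4,
$$J\le9\rho\le9\cdot\tfrac{28}9J^\star=28J^\star .\qquad∎$$
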